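\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Rigidity of Monotone Sets in Martingale Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huesmann and Stebegg classified the transformations of the martingale optimal
transport problem (MOT) that preserve competitors, and with them the monotone sets
of all cost functions at once. We ask whether an individual cost can have further
symmetries. For continuous non-degenerate costs this happens only on the line, and
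exactly for costs of Spence--Mirrlees type. In every other case, a homeomorphism
matching the monotone sets of one cost with those of another is projective in the
second variable. We also show that the optimizers determine the cost, up to a factor
and terms that are constant on martingale couplings with given marginals. This holds
for every continuous cost in dimension at least three and for non-degenerate costs in
the plane. On the line it holds for all non-quadratic power costs, and among analytic
costs that distinguish starting points the curtain couplings are the only obstruction.
\end{abstract}

\maketitle

\section{Introduction}

Let $J\subseteq\R^d$ be open and convex. A \emph{cost} will always be a continuous
function $c:J\times J\to\R$. In MOT one looks for a martingale coupling $Q$ of two
prescribed marginals that minimizes $\int c\,dQ$. The optimizers are described by the
\emph{$c$-monotone sets} \cite{BJ,BNT}. These are the sets on which no finitely
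supported measure has a cheaper \emph{competitor}, i.e.\ a cheaper measure with the
same marginals and the same conditional barycenters.

Huesmann and Stebegg \cite{HS} studied the symmetries of this notion for $d=1$. They
move mass by a bijection $T$, reweight it by a function $h$, and require that
competitors be preserved. This forces $T(x,y)=(s(x),t(y))$ with a M\"obius map $t$.
Their requirement does not involve a cost, and much less is needed to carry the
solutions of one given problem to those of another. For instance, if $c_{xyy}<0$ the
monotone sets are the left monotone sets, and these survive \emph{every}
homeomorphism in $y$. The purpose of this article is to find the costs that have such
hidden symmetries.

Let $\tilde c$ be a cost on $\tilde J\times\tilde J$, where $\tilde J\subseteq\R^d$.
We call a homeomorphism $T:J\times J\to\tilde J\times\tilde J$ an \emph{isomorphism
from $c$ to $\tilde c$} if
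\[
\Xi\text{ is $c$-monotone}\iff T(\Xi)\text{ is $\tilde c$-monotone}.
\]
As in \cite{HS}, functions of the form $\phi(x)+\psi(y)+k(x)\cdot y$ are called
\emph{competitorblind}. A cost is \emph{non-degenerate} if it is not competitorblind
on any product of two balls. Writing $c^x=c(x,\cdot)$, we say that $c$ is of
\emph{Spence--Mirrlees type} if $d=1$ and every difference $c^x-c^{x'}$ is convex or
concave. A map $t$ on $J$ is \emph{projective} if $h\,t$ is affine for some affine
function $h$ that is positive on $J$.

\begin{theorem}\label{thm:trafo}
Let $c$ be non-degenerate, or let $d=1$ and $c=\pm|x-y|$. Then every isomorphism from
$c$ to a cost $\tilde c$ has the form $T(x,y)=(s(x),t(y))$.
\begin{enumerate}[(1)]
\item If $c$ is of Spence--Mirrlees type, then $(x,y)\mapsto(x,t(y))$ is an
isomorphism from $c$ to itself for every homeomorphism $t$ of $J$.
\item In all other cases $t$ is projective. If $d\ge2$ and $h$ is the denominator of
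$t$, then moreover $h(y)\,\tilde c(T(x,y))-\lambda c(x,y)$ is competitorblind for some
$\lambda>0$.
\end{enumerate}
\end{theorem}

No weight, no map on measures and no formula relating the two costs is assumed. In
case (2) the monotone sets of a single cost already encode the projective structure
of $J$.

The question is of interest even when $T$ is the identity. It then asks whether
essentially different costs can have the same solutions. For this we need only a
one-sided assumption, and only on martingale couplings.

\begin{theorem}\label{thm:cost}
Let $c,\tilde c$ be costs on $J\times J$ such that
\begin{equation}\label{eq:H}
\begin{gathered}
\text{every finitely supported martingale coupling that is}\\
\text{optimal for $c$ between its marginals is also optimal for $\tilde c$.}
\end{gathered}\tag{H}
\end{equation}
Then $\tilde c-\lambda c$ is competitorblind for some $\lambda\ge0$ in each of the
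following cases.
\begin{enumerate}[(1)]
\item $d\ge3$.
\item $d=2$ and $c$ is non-degenerate.
\item $d=1$, both costs are real analytic, $c^x-c^{x'}$ is not affine for $x\ne x'$,
and the finitely supported $c$-optimizers are neither all left monotone nor all right
monotone.
\item $d=1$ and $c=\pm|x-y|$; or $J=\R$ and $c=\pm|x-y|^\rho$ with $\rho>0$,
$\rho\ne2$.
\end{enumerate}
\end{theorem}

The last assumption in (3) is necessary, since a left monotone coupling is optimal for
every $\tilde c$ with $\tilde c_{xyy}<0$, and likewise on the right. Thus the familiar
insensitivity of the curtain couplings to the cost characterizes them within this
class, and it has no counterpart for $d\ge3$. Examples will show that non-degeneracy
cannot be dropped in (2), and that analyticity cannot be weakened to smoothness in (3).
On the line, both theorems also apply to the optimal Skorokhod embedding problem with
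cost $c(B_0,B_\tau)$, through its correspondence with MOT described in \cite{HS}.

\subsection{Related literature}
The closest work is \cite{HS}. The change of numeraire was brought to MOT by Campi,
Laachir and Martini \cite{CLM} and extended to weak martingale transport in
\cite{BPR}. In all three papers the new cost is obtained from the old one by a
formula. It is also shown in \cite{CLM} that the Hobson--Klimmek coupling \cite{HK} is
optimal for both $|y-x|$ and $|y/x-1|$ under a dispersion assumption on the marginals.
By Theorem \ref{thm:cost}(4) these two costs cannot share their optimizers for all
marginals.

The curtain couplings are due to Beiglb\"ock and Juillet \cite{BJ}. Their optimality
under the Spence--Mirrlees condition is treated in \cite{HT,BHT,NST}, and other
orderings of the starting points lead to the shadow couplings of \cite{BJ2}. Part (1)
of Theorem \ref{thm:trafo} is a variant of these results; the new statement is part
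(2). For the structure of optimizers in higher dimension see \cite{GKL,DM}.

In classical optimal transport, identifiability of the cost has been studied using
optimal values \cite{GGM1}, on finite spaces \cite{GGM2}, and within the bilinear
family from one smooth plan \cite{PPT}. We are not aware of such results for MOT.

\subsection{Outline}
Section \ref{sec:prel} describes monotone sets through finitely many affine functions.
In Section \ref{sec:trafo} we prove Theorem \ref{thm:trafo}. Its last assertion uses
Theorem \ref{thm:cost}, which is proved independently in Section \ref{sec:cost}.
Section \ref{sec:ex} contains the counterexamples and what remains open.

\section{Preliminaries}\label{sec:prel}

We write $\cA$ for the affine functions on $\R^d$, and $(a,b)$, $[a,b]$ for open and
closed segments. A function is affine on a set if it agrees there with one element of
$\cA$. The sets $\{x\}\times J$ are called \emph{rows}. Given starting points
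$x_1,x_2,\dots$ we put
\[
g_{ij}=c^{x_i}-c^{x_j}.
\]
For $d=1$, a finitely supported coupling is \emph{left monotone} if its support
contains no points $(x,a),(x,b),(x',y)$ with $y\in(a,b)$ and $x<x'$. It is \emph{right
monotone} if the same holds with $x>x'$.

\subsection{Monotone sets and configurations}

\begin{definition}
A \emph{configuration} consists of distinct points $x_1,\dots,x_k\in J$ and functions
$u_i\in c^{x_i}+\cA$. Its \emph{cells} are $C_i=\{u_i=\min_ju_j\}$ and its
\emph{contact set} is $\bigcup_i\{x_i\}\times C_i$. It is \emph{admissible} if each
$x_i$ lies in the interior of the convex hull of $C_i$.
\end{definition}

The first two lemmas are standard; compare \cite{BJ,HS}.

\begin{lemma}\label{lem:dual}
A finite set $\Xi\subseteq\{x_1,\dots,x_k\}\times J$ is $c$-monotone if and only if it
lies in the contact set of a configuration with these starting points.
\end{lemma}

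\begin{proof}
The function $(x_i,y)\mapsto u_i(y)-\min_ju_j(y)$ is non-negative, vanishes on the
contact set, and differs from $c$ by a competitorblind function. This gives
sufficiency. Conversely, if $\Xi$ is monotone, its counting measure solves the finite
linear program of minimizing the cost among its competitors. Duality gives
$\ell_i\in\cA$ and $\psi$ such that $c^{x_i}+\ell_i\ge\psi$ on the second projection of
$\Xi$, with equality on $\Xi$. For rows missing $\Xi$ we take $\ell_i$ to be a large
constant.
\end{proof}

\begin{lemma}\label{lem:three}
A set of at most three points fails to be $c$-monotone if and only if it equals
$\{(x,a),(x,b),(x',y)\}$, where $y\in(a,b)$ and $c^x-c^{x'}$ lies strictly below its
chord over $[a,b]$ at $y$.
\end{lemma}

\begin{proof}
A measure on one row has no competitor but itself. The same holds for a measure with
at most one atom in each row, by strict convexity of $|y|^2$. It also holds on
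$\{(x,a),(x,b),(x',y)\}$ if $y\notin(a,b)$, because $y$ is then an extreme point of the
convex hull of $a,b,y$. If $y=\theta a+(1-\theta)b$ with $0<\theta<1$, the competitors
arise by exchanging a multiple of $\theta\delta_a+(1-\theta)\delta_b$ in row $x$ for
the same multiple of $\delta_y$ in row $x'$.
\end{proof}

\begin{lemma}\label{lem:transfer}
A finitely supported martingale coupling is optimal if and only if its support is
monotone. Under \eqref{eq:H}, the contact set of an admissible configuration for $c$ is
$\tilde c$-monotone.
\end{lemma}

\begin{proof}
The competitors of a martingale coupling $Q$ are the martingale couplings with the same
marginals. They include $Q+\eps(\beta-\alpha)$ for small $\eps>0$, whenever $\alpha$
lives on the support of $Q$ and $\beta$ is a competitor of $\alpha$. This proves the
first claim.

Enlarge a finite subset of the contact set, keeping it finite and inside the contact
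set, until each $x_i$ is interior to the convex hull of its section. Then $x_i$ is a
convex combination of all points of that section with positive weights. So the enlarged
set is the support of a martingale coupling, which is optimal for $c$ and hence for
$\tilde c$.
\end{proof}

\subsection{Non-degenerate costs}
We use Pexider's equation in the following form. If $0<\theta<1$ and continuous
functions satisfy
\begin{equation}\label{eq:pexider}
\Phi_0(\theta a+(1-\theta)b)=\Phi_1(a)+\Phi_2(b)
\end{equation}
on a product of two balls, then all three are affine there. To see this, apply
$\partial_a\partial_b$ in the sense of distributions.

Let $G(x)$ be the set of $x'$ such that $c^x-c^{x'}$ is affine on no ball.

\begin{lemma}\label{lem:generic}
If $c$ is non-degenerate, each $G(x)$ is a dense $G_\delta$ in $J$. For $x'\in G(x)$
and $0<\theta<1$, the pairs $(a,b)$ such that $c^x-c^{x'}$ is not affine on
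$\{a,\theta a+(1-\theta)b,b\}$ are dense in $J^2$.
\end{lemma}

\begin{proof}
For a fixed ball, the set of $x'$ such that $c^x-c^{x'}$ is affine on it is closed. It
has empty interior by non-degeneracy, so Baire's theorem gives the first claim. The
second follows from \eqref{eq:pexider}.
\end{proof}

\section{Transformations of a Single Cost}\label{sec:trafo}

The proof of Theorem \ref{thm:trafo} rests on four lemmas. The first gives the product
form of $T$ and the second handles the Spence--Mirrlees case. The third shows that
certain configurations with three starting points force $t$ to be a M\"obius map, and
the fourth constructs such configurations.

\subsection{The Product Form}

\begin{lemma}\label{lem:product}
In the setting of Theorem \ref{thm:trafo} we have $T(x,y)=(s(x),t(y))$, and
$t([a,b])=[t(a),t(b)]$ for all $a,b\in J$.
\end{lemma}

\begin{proof}
For distinct $P,P'\in J\times J$ let $B(P,P')$ be the set of $R$ such that
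$\{P,P',R\}$ is not monotone. By Lemma \ref{lem:three}, it is contained in two disjoint
lines if $P,P'$ lie in different rows. If $P=(x,a)$ and $P'=(x,b)$, it is relatively
open in $J\times(a,b)$, so it is empty or contains a two-dimensional disc. The same
applies to $\tilde c$, and a disc does not embed into two disjoint lines. Hence $T$
maps $(x,a)$ and $(x,b)$ into one row whenever $B((x,a),(x,b))\ne\emptyset$.

Write $T(x,y)=(s(x,y),t_x(y))$. Suppose $y\in(a,b)$ and $c^x-c^{x'}$ is not affine on
$\{a,y,b\}$. After possibly exchanging $x$ and $x'$, the set $\{(x,a),(x,b),(x',y)\}$
is not monotone. Lemma \ref{lem:three}, applied to its image, gives
\begin{equation}\label{eq:between}
s(x,a)=s(x,b),\qquad t_{x'}(y)\in[t_x(a),t_x(b)].
\end{equation}
Let $c$ be non-degenerate. By Lemma \ref{lem:generic} and continuity,
\eqref{eq:between} holds up to this exchange for all $x,x',a,b$ and $y\in[a,b]$. The
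choice $x=x'$ shows that $s$ does not depend on $y$, and that $t_x$ maps $[a,b]$ into,
hence onto, $[t_x(a),t_x(b)]$. The choice $a=b$ gives $t_x=t_{x'}$.

Now let $d=1$ and $c=\pm|x-y|$. For distinct $x,x'\in(a,b)$, the function $c^x-c^{x'}$
lies strictly below its chord at one of $x,x'$. Thus $s(x,a)=s(x,b)$ whenever $a<x<b$,
and $s$ does not depend on $y$. Taking $y=x'$ and $a,b\to x'$ in \eqref{eq:between}
gives $t_x(x')=t_{x'}(x')$, so $t_x$ does not depend on $x$.
\end{proof}

\subsection{Costs of Spence--Mirrlees Type}

\begin{lemma}\label{lem:inner}
Let $d=1$, and let $\Xi,\Theta$ be finite sets without a common starting point, with
$\Xi$ monotone. Suppose $c^x-c^{x'}$ is affine if $x,x'$ are starting points of
$\Theta$, and convex if $x$ is one of $\Theta$ and $x'$ one of $\Xi$. Let $O$ be the
union of all $(a,b)$ with $(x,a),(x,b)\in\Theta$ for some $x$. If $\Xi$ does not meet
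$J\times O$, then $\Xi\cup\Theta$ is monotone.
\end{lemma}

\begin{proof}
We may assume that both sets are non-empty. Take a configuration for $\Xi$ by Lemma
\ref{lem:dual} and put $\psi=\min_ju_j$. Fix a starting point $x_0$ of $\Theta$. Then
$\phi=c^{x_0}-\psi$ is convex, being a maximum of convex functions. Replacing $\phi$ by
its chords over the components of $O$ gives a convex function $\bar\phi\ge\phi$.

For each starting point $x$ of $\Theta$ there is an affine $m_x\le\bar\phi$ with
equality on the section $\Theta_x$. Put $u_x=c^{x_0}-m_x$. Then
$u_x-\psi\ge\phi-\bar\phi$ with equality on $\Theta_x$, and $\phi-\bar\phi\le0$ with
equality off $O$. So the contact set of the enlarged configuration contains
$\Xi\cup\Theta$.
\end{proof}

\subsection{Cycles}
Let $d=1$ and consider a configuration $(u_1,u_2,u_3)$. For $\{i,j,k\}=\{1,2,3\}$, an
\emph{$ij$-crossing} is a compact interval in $J$ on which $u_k>\max(u_i,u_j)$ and
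$u_i-u_j$ takes both signs. The zeros of $u_i-u_j$ in such an interval are called
\emph{ties}; they belong to $C_i\cap C_j$. A \emph{cycle} is a configuration together
with five disjoint crossings which, after renumbering, have the types
$12,12,32,32,13$.

\begin{lemma}\label{lem:cycle}
Let $T=(s,t)$ be an isomorphism from $c$ to $\tilde c$. For every cycle there is a
M\"obius map that agrees with $t$ at all ties of its five crossings.
\end{lemma}

\begin{proof}
Put $f_{ij}=u_i-u_j$, $\hat\cA=\operatorname{span}(1,t)$ and
$\hat g_{ij}=(\tilde c^{s(x_i)}-\tilde c^{s(x_j)})\circ t$. For small $a,b\in\cA$ the
five intervals remain crossings of $(u_1+a,u_2,u_3+b)$. The image of its contact set is
$\tilde c$-monotone. Given finitely many of its ties, Lemma \ref{lem:dual} therefore
yields $F,H\in\hat\cA$ such that
\begin{equation}\label{eq:ties}
\hat g_{12}+F=0,\qquad \hat g_{32}+H=0,\qquad \hat g_{13}+F-H=0
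\end{equation}
at the given ties of type $12$, $32$ and $13$, respectively.

One tie in each $12$-crossing determines $F$, and these ties do not depend on $b$. The
analogous statement holds for $H$. Hence $F=F(a)$ and $H=H(b)$, and \eqref{eq:ties}
holds at all ties. Both maps are continuous, since ties for $a_n\to a$ accumulate only
at ties for $a$, and likewise for $b$.

Let $r_0$ be a zero of $f_{13}$ in the interior of the $13$-crossing. For $r$ near
$r_0$ and small $a$, take $b$ to be the constant $f_{13}(r)+a(r)$. Then $r$ is a tie,
and \eqref{eq:ties} shows that
\begin{equation}\label{eq:Phi}
F(a)(r)=\Phi_r(a(r))
\end{equation}
for a continuous function $\Phi_r$. Take three such points $r_1<r_2<r_3$. Since $t$ is
strictly monotone, there are $\theta,\theta'\in(0,1)$ with
$r_2=\theta r_1+(1-\theta)r_3$ and $t(r_2)=\theta't(r_1)+(1-\theta')t(r_3)$. Thus
\[
\Phi_{r_2}\big(\theta a(r_1)+(1-\theta)a(r_3)\big)
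=\theta'\Phi_{r_1}(a(r_1))+(1-\theta')\Phi_{r_3}(a(r_3)).
\]
The values $a(r_1),a(r_3)$ vary independently, so $\Phi_{r_1}$ and $\Phi_{r_3}$ are
affine near $0$ by \eqref{eq:pexider}. Therefore $F(a)=F(0)+Aa$ near $0$, with a linear
map $A:\cA\to\hat\cA$. By symmetry, $H(b)=H(0)+A'b$. Taking $b=a+f_{13}(r)$ in
\eqref{eq:ties} shows that $(Aa-A'a)(r)$ does not depend on $a$, for all $r$ near
$r_0$. Hence $A=A'$.

We claim that $A\ne0$. Let $z_1,z_2$ be zeros of $f_{12}$ in the two $12$-crossings,
and let $z_3$ be a zero of $f_{12}+\eps$ in one of them, with $\eps>0$ small. If $A=0$,
then $\hat g_{12}+F(0)$ vanishes at all three points, so the image of
$\{x_1,x_2\}\times\{z_1,z_2,z_3\}$ is monotone. But $g_{12}$ is not affine on
$\{z_1,z_2,z_3\}$, so this set is not monotone, by Lemma \ref{lem:three}.

Finally let $z$ be a tie of the original cycle, or a point near $r_0$. Then $a(z)=0$
implies $(Aa)(z)=0$. For a tie this follows from \eqref{eq:ties}, as $z$ remains a tie
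under perturbations vanishing at $z$. Near $r_0$ it follows from \eqref{eq:Phi}. Write
$A(\mathrm{id})=\alpha+\beta t$ and $A1=\gamma+\delta t$. With $a(y)=y-z$ we obtain
\[
\alpha+\beta t(z)=z\,(\gamma+\delta t(z)).
\]
This relation is non-trivial. If $\alpha\delta=\beta\gamma$, it would factor into an
affine function of $z$ times an affine function of $t(z)$, and could not hold on an
interval. So it defines a M\"obius map.
\end{proof}

To produce a cycle we split one cell of a configuration $(u_1,u_2)$ between $x_1$ and a
nearby starting point. The verification is elementary and is given in the appendix.

\begin{lemma}\label{lem:split}
Let $(u_1,u_2)$ be a configuration, $f=u_1-u_2$ and $f(y_0)<0$. Let $p,q,r$ be distinct
zeros of $f$, each of which lies in the closure of $\{f<0\}$ and is an endpoint of an
interval on which $f>0$. Suppose there are $\xi_n\ne x_1,x_2$ and
$e_n\in c^{\xi_n}-c^{x_1}+\cA$ such that
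\begin{enumerate}[(i)]
\item $e_n\to0$ locally uniformly;
\item $e_n$ vanishes at one of $p,q,r$ and has strictly opposite signs at the others;
\item $e_n$ takes both signs within distance $1/n$ of $y_0$.
\end{enumerate}
Then for every $\eta>0$ some cycle has ties within distance $\eta$ of each of
$p,q,r,y_0$.
\end{lemma}

In this situation Lemma \ref{lem:cycle} and the continuity of $t$ show that $t$
preserves the cross-ratio of $p,q,r,y_0$. If $M_{pqr}$ is the M\"obius map that agrees
with $t$ at $p,q,r$, this means
\begin{equation}\label{eq:cross}
t(y_0)=M_{pqr}(y_0).
\end{equation}
Condition (ii) will come from the following fact.
\begin{itemize}
\item[$(*)$] If $v_1,v_2,v_3\in\R^2$ are pairwise linearly independent, one of the
lines $\R v_i$ strictly separates the other two vectors.
\end{itemize}
Indeed, the three numbers $\det(v_i,v_j)\det(v_i,v_k)$, $i=1,2,3$, have a negative
product.

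\begin{proof}[Proof of Theorem \ref{thm:trafo}]
The product form is Lemma \ref{lem:product}.

\emph{Spence--Mirrlees type.} We first show that a convex, non-affine difference
$g=c^x-c^{x'}$ is strictly convex. Choose a second divided difference $D$ with $Dg>0$.
The set $U=\{z:Dc^{x'}<Dc^z<Dc^x\}$ is open and non-empty. For $z\in U$, both
$c^x-c^z$ and $c^z-c^{x'}$ are convex, and their sum is $g$. If $g$ were affine on an
interval $V$, then $c$ would be competitorblind on $U\times V$.

Now group the starting points of a finite set into classes with affine differences, and
add the classes in order of increasing convexity. By Lemmas \ref{lem:three} and
\ref{lem:inner}, the set is monotone if and only if it contains no points
$(x,a),(x,b),(x',y)$ with $y\in(a,b)$ and $c^x-c^{x'}$ strictly convex. This condition
is invariant under homeomorphisms in $y$, which proves (1).

\emph{Other non-degenerate costs on the line.} Choose $x_1,x_2$ and a finite set on
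which $g_{12}$ is neither convex nor concave. The piecewise linear interpolant has two
consecutive corners of opposite kinds. Subtracting the line through these corners and
tilting it slightly, we obtain $f_0\in g_{12}+\cA$ with alternating signs at four
points.

A function has only countably many local extreme values (see the proof of
\cite[Lemma 3.2]{HS}). Let $\kappa$ be small and not such a value of $f_0$, and put
$f=f_0-\kappa$. The components of $\{f>0\}$ have at least three endpoints $p,q,r$ in
$J$, and these satisfy the assumptions of Lemma \ref{lem:split}.

Let $f(y_0)<0$ and take $\xi_n\to x_1$ in $G(x_1)$. The function
$c^{\xi_n}-c^{x_1}$ is affine on no interval. So its graph has a point, with abscissa
$a_n$ within $1/(2n)$ of $y_0$, that is not collinear with any two of the graph points
over $p,q,r$. By $(*)$, the line joining it to the graph point over some
$z\in\{p,q,r\}$ separates the other two. Subtracting this line gives $e_n$ with (i) and
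(ii), because $|a_n-z|$ stays bounded away from zero. Now $e_n$ vanishes at $a_n$ but
not identically near $a_n$, so adding a suitable small multiple of $y-z$ gives (iii).

By \eqref{eq:cross}, $t$ is a M\"obius map on $\{f_0<\kappa\}$. Exchanging $x_1$ and
$x_2$, it is also a M\"obius map on $\{f_0>\kappa'\}$ for a small $\kappa'<\kappa$.
These open sets cover $J$ and overlap, so $t$ is projective.

\emph{The costs $\pm|x-y|$ on the line.} Take $p<x_1<x_2<r$ in $J$ and let $f$ be
$g_{12}$ minus its chord over $[p,r]$. It changes sign at $p$, at $r$ and at one point
$q\in(x_1,x_2)$. Let $y_0<x_1$ with $f(y_0)<0$, and let $\xi_n\downarrow x_1$. Then
$c^{\xi_n}-c^{x_1}$ has one constant value near $y_0$ and $p$, and another near $q$ and
$r$. So $(*)$ applies at the graph point over $y_0$. The separating line is not
horizontal, which gives (iii).

Hence $t=M_{pqr}$ on a one-sided neighborhood of $p$, the side depending only on the
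sign of the cost. It follows that $M_{pqr}$ depends only on $p$. As $r>p$ was
arbitrary, $t$ is a M\"obius map on $J\cap(p,\infty)$ for every $p$, hence on $J$.

\emph{Dimension $d\ge2$.} A homeomorphism between open convex subsets of $\R^d$,
$d\ge2$, that maps segments onto segments is projective; see \cite{Sh} or
\cite[Section 2]{AFM}. So $t$ is projective by Lemma \ref{lem:product}. The map
$\ell\mapsto h\cdot(\ell\circ t)$ is a bijection of $\cA$. By Lemma \ref{lem:dual}, the
cost $h(y)\tilde c(T(x,y))$ therefore has the same monotone sets as $c$. Lemma
\ref{lem:transfer} and Theorem \ref{thm:cost} give the last assertion. Here
$\lambda\ne0$ because not every set is $c$-monotone.
\end{proof}

\section{Recovering the Cost from its Optimizers}\label{sec:cost}

In this section we assume \eqref{eq:H} and put
$\tilde g_{ij}=\tilde c^{x_i}-\tilde c^{x_j}$. We say that the pair $x_i,x_j$ has
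\emph{factor $\lambda$ on $W$} if $\tilde g_{ij}-\lambda g_{ij}$ is affine on $W$, and
we omit $W$ if $W=J$. The factor is unique unless $g_{ij}$ is affine on $W$. We have to
find one factor for all pairs. The identity $g_{12}+g_{23}=g_{13}$ gives:
\begin{itemize}
\item[$(**)$] If the three pairs among $x_1,x_2,x_3$ have factors on $W$, and
$g_{12},g_{23}$ are linearly independent modulo $\cA$ on $W$, then these factors
coincide.
\end{itemize}

\subsection{Higher Dimension}
We use configurations whose affine parts are very steep, so that the cells are almost
polyhedral. A \emph{diagram} consists of $k\in\{2,3\}$ starting points and functions
$n_i\in\cA$ with $n_i(x_i)<n_j(x_i)$ for $j\ne i$. Its \emph{walls} are
\[
W_{ij}=\{y\in J: n_i(y)=n_j(y)\text{ and }n_i(y)<n_l(y)\text{ for }l\ne i,j\}.
\]

\begin{lemma}\label{lem:wall}
\begin{enumerate}[(i)]
\item If $k=2$, the pair $x_1,x_2$ has a factor $\lambda\ge0$ on $W_{12}$.
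\item If $k=3$ and no $g_{ij}$ is affine on $W_{ij}$, the three pairs have one and the
same factor on their respective walls.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $k=2$ and $g_{12}=m\in\cA$ on $W_{12}$. For large $N$ the
configuration $(c^{x_1}-m+Nn_1,\,c^{x_2}+Nn_2)$ is admissible, and both cells contain
$W_{12}$. By Lemmas \ref{lem:transfer} and \ref{lem:dual}, $\tilde g_{12}$ is affine on
every finite subset of $W_{12}$, hence on $W_{12}$.

We treat the remaining cases together. Put $n_{ij}=n_i-n_j$ and fix a complement
$\cA_{ij}$ of $\R n_{ij}$ in $\cA$. Choose a finite set $Z_{ij}\subseteq W_{ij}$ that
affinely spans $\{n_{ij}=0\}$ and on which $g_{ij}$ is not affine. Let
$u_i=c^{x_i}+Nn_i$. For large $N$ each $x_i$ is interior to its cell. Moreover, the
intermediate value theorem along the normal gives, for each $z\in Z_{ij}$, points
$z^N\in C_i\cap C_j$ with $z^N\to z$.

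By Lemmas \ref{lem:transfer} and \ref{lem:dual} there are $\ell_i^N\in\cA$ such that
$\tilde g_{ij}+\ell_i^N-\ell_j^N$ vanishes at these points $z^N$ and is non-positive at
$x_i$. Write
\[
\ell_i^N-\ell_j^N=\lambda_{ij}^N\,Nn_{ij}+m_{ij}^N,\qquad m_{ij}^N\in\cA_{ij}.
\]
Since $Nn_{ij}(z^N)=-g_{ij}(z^N)$, we get
\[
\tilde g_{ij}(z^N)=\lambda_{ij}^N\,g_{ij}(z^N)-m_{ij}^N(z^N),\qquad z\in Z_{ij}.
\]
This is a linear system for $(\lambda_{ij}^N,m_{ij}^N)$. By the choice of $Z_{ij}$ its
matrix converges to an injective one. So the solutions converge to the unique
$(\lambda_{ij},m_{ij})$ with $\tilde g_{ij}=\lambda_{ij}g_{ij}-m_{ij}$ on $Z_{ij}$. Any
point of $W_{ij}$ may be added to $Z_{ij}$, so this identity holds on $W_{ij}$.

Dividing the inequality at $x_i$ by $N$ and passing to the limit gives
$\lambda_{ij}n_{ij}(x_i)\le0$, that is, $\lambda_{ij}\ge0$. For $k=3$ the differences
$\ell_i^N-\ell_j^N$ sum to zero cyclically, which in the same way gives
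\[
\lambda_{12}n_{12}+\lambda_{23}n_{23}+\lambda_{31}n_{31}=0.
\]
The functions $n_{12},n_{23}$ are linearly independent, since $n_{12}$ is non-constant
and $n_{12}=0\ne n_{23}$ on $W_{12}$. As $n_{12}+n_{23}+n_{31}=0$, the three factors
are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}(1)]
\emph{Every pair has a factor $\lambda\ge0$.} Fix $x_1\ne x_2$ and drop the indices of
$g$ and $\tilde g$. Let $S=(x_1,x_2)$. All lines and planes are understood to be
intersected with $J$. Since $d\ge3$, a two-dimensional plane that meets $S$ without
containing it lies in a hyperplane strictly separating $x_1$ from $x_2$. By Lemma
\ref{lem:wall}(i), the pair has a non-negative factor on every such plane.

Suppose $g$ is not affine on some line through a point $o\in S$. Let $\mathcal L$ be
the set of such lines through $o$ that do not contain $S$; it is open and non-empty.
Each $L\in\mathcal L$ carries a unique factor. This is then a factor on every plane
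containing $L$, by continuity also on the one that contains $S$. Any two lines of
$\mathcal L$ are coplanar, so they all carry the same factor $\lambda$. Thus
$\tilde g-\lambda g$ is affine on every plane containing a line $L\in\mathcal L$. Its
derivative in the direction of $L$ is therefore everywhere equal to the one at $o$.
These directions span $\R^d$, so $\tilde g-\lambda g\in\cA$.

Otherwise $g$, and hence $\tilde g$, is affine on every line meeting $S$. Let $P$ be
the hyperplane bisecting $S$, let $\lambda\ge0$ be a factor on $P$, and pick
$o\in S\setminus P$. Choose $m\in\cA$ so that $w=\tilde g-\lambda g-m$ vanishes on $P$
and at $o$. The lines through $o$ show that $w=0$ on the side of $P$ opposite to $o$.
That side contains a point of $S$, and the lines through this point give $w=0$ on the
other side.

\emph{The factors agree.} Consider $x_1,x_2,x_3$ with no $g_{ij}$ affine. We show that
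their three factors coincide. By $(**)$ we may assume that the $g_{ij}$ are
proportional modulo $\cA$. Then there is a line $L$ on which none of them is affine.
This is an open condition, so we can take $L$ skew to the three lines $x_ix_j$.

Let $\pi(y)$ be the vector from $L$ to $y$ orthogonal to $L$, and put
$v_i=\pi(x_i)/|\pi(x_i)|$. These unit vectors are distinct, so $n_i=-v_i\cdot\pi$
defines a diagram. They are also affinely independent, so the closure of each wall
contains $L$. Lemma \ref{lem:wall}(ii) gives the claim.

Finally fix $x_0$ and let $c^x-c^{x_0}$ and $c^{x'}-c^{x_0}$ be non-affine. If
$c^x-c^{x'}$ is not affine, we have just seen that $x,x_0$ and $x',x_0$ have the same
factor. If it is affine, then so is $\tilde c^x-\tilde c^{x'}$, and the same follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}(2)]
Fix $x_1$ and $x_2\in G(x_1)$. Let $K$ be open, convex and relatively compact in $J$,
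with $x_1,x_2\in K$. Put $\mathcal N=\{n\in\cA:n(x_1)<0<n(x_2)\}$ and
$K_n=K\cap\{n=0\}$. We claim that each $\bar n\in\mathcal N$ has a neighborhood $U$
such that the pair $x_1,x_2$ has a common factor $\lambda\ge0$ on all $K_n$, $n\in U$.

Choose $z\in J\setminus\bar K$ with $\bar n(z)=0$, and $\bar m\in\cA$ positive on
$\bar K$ and negative at $z$. Take $x_3\in G(x_1)\cap G(x_2)$ close to $z$. For $(n,m)$
in a neighborhood $U\times V$ of $(\bar n,\bar m)$, the functions $(n,0,m)$ form a
diagram with $W_{12}\supseteq K_n$. Its walls are non-empty, because the lines
$\{n=0\}$ and $\{m=0\}$ cross inside $J$.

By Lemma \ref{lem:generic}, $g_{12}$ is not affine on $K_n$ for $n$ in a dense set
$U'\subseteq U$. Let $\lambda(n)\ge0$ be the factor there. For fixed $n$, varying $m$
moves the lines $\{m=0\}$ and $\{m=n\}$ through open sets of lines. So, by the same
lemma, $g_{23}$ and $g_{13}$ are non-affine on their walls for an open dense set of
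$m\in V$. Given $n,n'\in U'$, take $m$ in both of these sets. By Lemma \ref{lem:wall},
$\lambda(n)$ and $\lambda(n')$ both equal the factor of $x_2,x_3$ on $J\cap\{m=0\}$.
The claim follows by continuity.

The common factor is unique and $\mathcal N$ is connected, so one $\lambda$ works for
all $n\in\mathcal N$. By \eqref{eq:pexider}, $\tilde g_{12}-\lambda g_{12}$ is locally
affine on $\bigcup_nK_n$. This set is $K$ without the two rays prolonging $(x_1,x_2)$,
so it is connected and dense in $K$. Letting $K\uparrow J$, we see that $x_1,x_2$ has
the factor $\lambda$.

Now let $x_1,x_2,x_3$ satisfy $x_i\in G(x_j)$ for $i\ne j$. Pick $o\in J$ on none of
the lines $x_ix_j$. The functions $n_i(y)=-(x_i-o)\cdot(y-o)/|x_i-o|$ form a diagram
with non-empty walls. After a small perturbation no $g_{ij}$ is affine on its wall, so
the three factors coincide. For $x,x'\in G(x_0)$, comparison with a point of
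$G(x_0)\cap G(x)\cap G(x')$ now shows that $x,x_0$ and $x',x_0$ have the same factor.
Since $G(x_0)$ is dense, the proof is complete.
\end{proof}

\subsection{The Line}
For $d=1$ a wall is a point and carries no information. We use instead lines that meet
the graph of $g_{12}$ three times.

\begin{lemma}\label{lem:secant}
Let $d=1$ and $f\in g_{12}+\cA$. Suppose $f$ takes negative values on both sides of
$x_1$ and positive values on both sides of $x_2$. Suppose also that $f$ has three
simple zeros $z_1,z_2,z_3$ and is smooth near them. Then $x_1,x_2$ has a factor
$\lambda\ge0$ on a neighborhood of $\{z_1,z_2,z_3\}$.
\end{lemma}

\begin{proof}
For small $a(y)=a_0+a_1y$, a configuration with $u_1-u_2=f+a$ is admissible, and the
zeros $z_i(a)$ of $f+a$ depend smoothly on $(a_0,a_1)$. By Lemmas \ref{lem:transfer}
and \ref{lem:dual} there is a unique affine function $F(a)(y)=F_0(a)+F_1(a)y$ with
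\[
F_0+z_iF_1=-\tilde g_{12}(z_i),\qquad i=1,2,3.
\]
It is continuous in $a$, and $\tilde g_{12}+F(0)\le0$ on $\{f\le0\}$.

The smooth vector field $\partial_1-z_i\partial_0$ annihilates $z_i$. Approximating
$\tilde g_{12}$ by smooth functions, we see that it annihilates
$\tilde g_{12}\circ z_i$ in the sense of distributions. Hence
\[
\partial_1F_0+z_i(\partial_1F_1-\partial_0F_0)-z_i^2\,\partial_0F_1=0,\qquad i=1,2,3.
\]
The Vandermonde matrix has a smooth inverse, so $\partial_1F_0=\partial_0F_1=0$ and
$\partial_0F_0=\partial_1F_1$. This last distribution has zero gradient and is thus a
constant $\lambda$. So $F(a)=F(0)+\lambda a$. For $y$ near some $z_i$, the constant
$a=-f(y)$ gives $\tilde g_{12}(y)+F(0)(y)=\lambda f(y)$. Taking $f(y)<0$ shows that
$\lambda\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}(3)]
\emph{Finding three zeros.} For $x_1<x_2$ and $a<y<b$, let $D(x_1,x_2,a,y,b)$ be the
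second divided difference of $g_{12}$ at $a,y,b$. Let $\Delta_i$ be the convex set of
such tuples with $a<x_i<b$. If a row of a finitely supported martingale coupling has
more than one atom, its extreme atoms lie on opposite sides of the starting point. So,
by Lemma \ref{lem:three}, all finitely supported optimizers would be left monotone if
$D>0$ on $\Delta_1$, and right monotone if $D<0$ on $\Delta_2$. Both are excluded.

We claim that $D$ vanishes at some tuple for which $f=g_{12}-(\text{chord over }[a,b])$
defines an admissible configuration. This is clear if $D$ has a zero in
$\Delta_1\cap\Delta_2$. Otherwise $D$ has a constant sign there, which we may take to
be positive after reflecting both variables. Then $D$ has a zero in $\Delta_1$ with
$b\le x_2$. For $b'>x_2$ we have $D(x_1,x_2,a,b,b')>0$, so $f(b')>0$, and the claim
follows. In both cases $a<x_1<b$.

The function $f$ is analytic and not identically zero. By adding a small affine
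function we can make it change sign near $a$, near $b$ and at a third place in between.
If $f$ takes both signs on $(a,b)$, we prescribe suitable signs at $a$ and $b$;
otherwise we add a constant of the opposite sign. Adding a further small constant makes
all zeros simple and different from $x_1$. Now $f$ satisfies the assumptions of Lemma
\ref{lem:secant}, with zeros $p<q<r$ and $x_1\in(p,q)\cup(q,r)$.

\emph{Every pair has a factor.} These assumptions persist for nearby starting points.
By analyticity in $y$, all pairs near $(x_1,x_2)$ have a non-negative factor on $J$.
The function $\tilde g_{12}''(y)g_{12}''(z)-\tilde g_{12}''(z)g_{12}''(y)$ is analytic
in $(x_1,x_2,y,z)$ and therefore vanishes identically. Since no difference of $c$ is
affine, every pair $x_i\ne x_j$ has a unique factor $\lambda_{ij}$.

\emph{The factors agree.} It suffices to show $\lambda_{32}=\lambda_{12}$ for all $x_3$
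in some interval. Then $(\tilde c-\lambda_{12}c)_{xyy}$ vanishes on an open set, hence
everywhere. If $g_{12},g_{23}$ are independent modulo $\cA$ for some $x_3$, this holds
for an open set of $x_3$, and $(**)$ applies.

Otherwise write $f=u_1-u_2$. Then $c^x\in(1-\delta(x))u_1+\delta(x)u_2+\cA$ for all
$x$, where $\delta$ is continuous and injective. Let $x_3>x_1$ be so close to $x_1$
that $\delta=\delta(x_3)\in(0,1)$ and both points lie in the same one of the intervals
$(p,q)$, $(q,r)$. Choose $m\in\cA$ negative at the ends of this interval and positive
at the remaining zero $z\in\{p,r\}$. For small $\eta>0$ put
\[
u_3=(1-\delta)u_1+\delta u_2+\eta m .
\]
The cell $C_3$ contains both ends of the interval, so the configuration is admissible.
Near each end, the solution of $\delta f=\eta m$ lies in $C_1\cap C_3$, and the solution
of $(1-\delta)f=-\eta m$ lies in $C_2\cap C_3$. Also $z\in C_1\cap C_2$.

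Lemmas \ref{lem:transfer} and \ref{lem:dual} give $\tilde u_i\in\tilde c^{x_i}+\cA$
satisfying the corresponding equalities at these five points. An affine function with
two zeros vanishes, so
\[
\tilde u_1-\tilde u_3=\lambda_{13}(u_1-u_3),\qquad
\tilde u_3-\tilde u_2=\lambda_{32}(u_3-u_2).
\]
Adding these identities at $z$ gives $0=(\lambda_{32}-\lambda_{13})\,\eta m(z)$. Hence
$\lambda_{13}=\lambda_{32}$, and this number is then also the factor $\lambda_{12}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}(4)]
Let $x_1<x_2$ and first $c=\pm|x-y|$. For $p<x_1$ and $r>x_2$, Lemma \ref{lem:secant}
applies to $g_{12}$ minus its chord over $[p,r]$, with a third zero $q\in(x_1,x_2)$. So
$\tilde g_{12}=\lambda g_{12}+m$ near $\{p,q,r\}$, with unique $\lambda\ge0$ and
$m\in\cA$. These are locally constant in $(p,r)$, hence constant. The three zeros sweep
out $J\setminus\{x_1,x_2\}$, so every pair has a factor. The factors agree by $(**)$,
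since $g_{12}$ and $g_{23}$ have their corners at different pairs of points.

Now let $J=\R$ and $\rho\ne1,2$. Then $g_{12}$ is odd about the midpoint $o$ of
$[x_1,x_2]$, analytic off $\{x_1,x_2\}$, and affine on no interval. For $R>x_2-o$ its
chord over $[o-R,o+R]$ meets the graph at $o-R$, $o$ and $o+R$. The slope
$g_{12}(o+R)/R$ is analytic and non-constant, so these zeros are simple for all $R$
outside a discrete set. Lemma \ref{lem:secant} applies, and the resulting $\lambda$ and
$m$ are determined by the germs at $o$. By continuity,
\begin{equation}\label{eq:outside}
\tilde g_{12}=\lambda_{12}g_{12}+m_{12}\quad\text{on }\R\setminus(x_1,x_2).
\end{equation}

Let $x_1<x_2<x_3$. Suppose $\sum\alpha_i|y-x_i|^\rho$, with $\sum\alpha_i=0$, is affine
on $\R\setminus(x_1,x_3)$. As $y\to\infty$, its odd and even parts are
\[
-\rho\Big(\sum\alpha_ix_i\Big)y^{\rho-1}+O(y^{\rho-3}),\qquad
\binom\rho2\Big(\sum\alpha_ix_i^2\Big)y^{\rho-2}+O(y^{\rho-4}).
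\]
They must be linear and constant, respectively. So both sums vanish, and $\alpha=0$. By
$(**)$ all $\lambda_{ij}$ equal one number $\lambda$, and then $m_{12}+m_{23}=m_{13}$.
Adding \eqref{eq:outside} for the pairs $x_1,x_2$ and $x_2,x_3$ at the point $y=x_2$
gives $\tilde g_{13}(x_2)=\lambda g_{13}(x_2)+m_{13}(x_2)$. As $x_2\in(x_1,x_3)$ is
arbitrary, $\lambda$ is a factor on all of $\R$.
\end{proof}

\section{Towards a Full Classification}\label{sec:ex}

Structure theorems in MOT are usually derived from sets of three points. These do not
suffice for Theorem \ref{thm:trafo}.

\begin{example}
Let $J=(-1,1)$, $c=xy^3$, $\tilde c=-xy/(1+y^2)$ and $T(x,y)=(\tan x,\tan y)$. The
second divided difference of $y^3$ at $y_1,y_2,y_3$ is $y_1+y_2+y_3$. That of
$-y/(1+y^2)$ at the points $\tan y_i$ is $\sin(y_1+y_2+y_3)\prod\cos y_i$, which has
the same sign. So $T$ and $T^{-1}$ preserve monotonicity of sets of three points,
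although $\tan$ is not projective. The mechanism is the group law of a cubic curve, a
classical source of non-projective equivalences in web geometry \cite{PP}.
\end{example}

The next two examples show that Theorem \ref{thm:cost}(1) fails for $d=1$ and $d=2$,
even for smooth costs and for reasons other than the curtain couplings.

\begin{example}
Let $\kappa$ be smooth with $|\kappa|\le1$, $\kappa=0$ on $(-\infty,1]$ and
$\kappa'(\pi)=3$. Let $\sigma\not\equiv0$ be smooth, non-increasing and zero on
$[0,\infty)$. On $\R^2$ put
\[
c(x,y)=-xy^2+\kappa(x)\cos y,\qquad \tilde c(x,y)=c(x,y)+\sigma(x)y^2 .
\]
For both costs, the difference between the rows $x<0$ and $x'>x$ is strictly convex. By
Lemma \ref{lem:inner}, a set is monotone for either cost if and only if its part in
$\{x\ge0\}$ is monotone and it contains no points $(x,a),(x,b),(x',y)$ with
$x<\min(0,x')$ and $y\in(a,b)$. So \eqref{eq:H} holds, but $\tilde c-\lambda c$ is never
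competitorblind.

No difference $c^x-c^{x'}$ with $x\ne x'$ is affine. Moreover $c_{xyy}$ is negative
near $(0,0)$ and positive near $(\pi,\pi)$. By Lemma \ref{lem:three}, some optimizer
with three atoms is therefore not right monotone, and another is not left monotone.
Thus all assumptions of Theorem \ref{thm:cost}(3) hold except analyticity.
\end{example}

\begin{example}
Let $U_1,U_2,V_1,V_2\subset\R^2$ be the discs of radius $1/10$ about $(-2,1)$, $(2,1)$,
$(1,0)$, $(-1,0)$. Let $c_i\ge0$ be smooth, non-zero and supported in $U_i\times V_i$.
Then $c_1-\lambda(c_1+c_2)$ is never competitorblind. We show that nevertheless
$c=c_1+c_2$ and $\tilde c=c_1$ satisfy \eqref{eq:H}.

Suppose a finitely supported martingale coupling has atoms $(x_i,y_i)$ with
$c_i(x_i,y_i)>0$ for $i=1,2$. Let $\nu_i$ be its conditional law at $x_i$, restricted
to the complement of $V_1\cup V_2$ and normalized. The barycenter of $\nu_i$ is
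$w_i=x_i+\tau_i(x_i-z_i)$, where $\tau_i>0$ and $z_i$ lies in the convex hull of
$V_1\cup V_2$. Hence $w_1-y_1=(-\alpha,\beta)$ with $\alpha\ge2.8$ and
$\beta\ge\alpha/4$. So $[y_1,w_1]$ passes strictly above $y_2$. By symmetry $[y_2,w_2]$
passes strictly above $y_1$, and the segments cross.

Consequently the measures $\theta_i\delta_{y_i}+(1-\theta_i)\nu_i$ have the same
barycenter for suitable $\theta_i\in(0,1)$. Exchanging a small multiple of them between
the two rows lowers both $\int c_1$ and $\int c_2$.

Now let $Q$ be finitely supported and optimal for $c$ but not for $c_1$. Then
$\int c_1\,dQ>0$, so $\int c_2\,dQ=0$. Take $a$ strictly between the minimum of
$\int c_1$ and $\int c_1\,dQ$. Among the martingale couplings with the same marginals,
let $Q'$ minimize $\int c_2$ subject to $\int c_1\le a$. Optimality of $Q$ gives
$\int c_2\,dQ'>0$. Also $\int c_1\,dQ'=a>0$, since otherwise mixing with $Q$ would
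improve $Q'$. The exchange above now contradicts the choice of $Q'$.
\end{example}

In both examples the cost has parts that are never traded against each other at an
optimum. We do not have a description of all such parts for general continuous costs in
dimensions one and two, which is what a classification of all pairs satisfying
\eqref{eq:H} would require.

\appendix
\section{Proof of Lemma \ref{lem:split}}

\begin{proof}
Decrease $\eta$ so that the closed $\eta$-neighborhoods of $p,q,r,y_0$ are disjoint
subsets of $J$, with $f<0$ on the last one, which we call $V_0$. For each
$z\in\{p,q,r\}$ choose $z^+$ in its neighborhood such that $f>0$ on the segment from
$z$ to $z^+$, except at $z$. Fix $n>1/\eta$ so large that $|e_n|<|f|$ on $V_0$ and at
the three points $z^+$. No order of $p,q,r$ was assumed, so we may suppose $e_n(p)=0$.

Take $p'$ close to $p$ with $f(p')<0$ and put $e=e_n-e_n(p')+\kappa\,(y-p')$. For all
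but at most two values of $\kappa$, we have $e(p)\ne0$ and $e$ does not vanish
identically in any neighborhood of $p'$. Fix a small such $\kappa$, and a small compact
interval $V_1$ about $p'$ on which $f<0$ and $f+e<0$. After adding a tiny constant, $e$
takes both signs on $V_1$. These changes are as small as we like, so all strict
inequalities obtained so far persist. In particular $e(p)\ne0$ and $e(q)e(r)<0$.

Let $x_3=\xi_n$ and $u_3=u_1+e$, so that $u_3-u_2=f+e$. Then $V_0$ and $V_1$ are
$13$-crossings. Consider $z\in\{p,q,r\}$.

If $e(z)>0$, then $u_3>\max(u_1,u_2)$ near $z$, and $f$ takes both signs in every
neighborhood of $z$. So a small interval about $z$ is a $12$-crossing.

If $e(z)<0$, then $f+e$ is negative at $z$ and positive at $z^+$. Say $z<z^+$, and put
$w=\inf\{y>z:f(y)+e(y)>0\}$. Then $z<w<z^+$, and $e\le-f<0$ on $(z,w]$. So $f>0$ and
$e<0$ on an interval running from just after $z$ to just after $w$, and $f+e$ takes both
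signs there. This interval is a $23$-crossing.

Both cases occur among $p,q,r$, so one of the types $12$, $23$ occurs twice and the
other once. Crossings of different types are always disjoint, and ours of equal type
lie in different neighborhoods. Together with $V_0$ and $V_1$ they form the required
cycle.
\end{proof}

\end{document}
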